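# Discrete-time dynamic traffic assignment on a periodic horizon: a short proof of feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract** Nahapetyan and Lawphongpanich proved that their periodic traffic assignment model has a feasible solution when the arc bounds are sufficiently large and the demands can be routed on an acyclic subgraph. This paper proves their theorem by a single extremal choice. Among the tables of travel times that never underestimate the delays they cause, the lexicographically smallest one is feasible. The proof needs only an order on the arcs that every route respects and, on each arc, a bound no smaller than the demand routed over it in one period. A counting argument also gives their approximation theorem whenever the model is feasible.

**Keywords** Dynamic traffic assignment · Periodic planning horizon · Feasibility · Lexicographic order

## 1 Introduction

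Discrete-time models of dynamic traffic assignment go back to Merchant and Nemhauser [5], and many existence results in the field (see, e.g. [1, 10]) concern user equilibria on a linear time axis. Nahapetyan and Lawphongpanich [6] introduced a system optimal model, called DTDTA, whose planning horizon is a circle. A circle has no first instant from which to load the network, and rounding makes the travel times discontinuous in the flows. Even feasibility therefore requires proof. The main existence result of [6], Theorem 1 there, establishes it when the arc bounds are sufficiently large and there are paths, one per origin-destination (OD) pair, whose union is acyclic.

To our knowledge, the original proof is the only one in the literature. It has two layers. The inner layer treats one arc with known inflow. It builds five sequences, proves by induction that three of them are monotone, and passes to the limit. The outer layer is a second induction, over the nodes in topological order, with separate constructions for origins, intermediate nodes and destinations. Tarski's fixed point theorem [8] could replace the inner layer, but the outer one would remain, because the network as a whole is not monotone. Delaying a group of cars upstream raises the downstream load at some times and lowers it at others.

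The proof in this paper has neither layer and uses no fixed point theorem. Every table of travel times yields a solution of all the constraints but one, and a lexicographic minimum satisfies the remaining one.

Several ideas come from earlier work. Routing on fixed paths, and the observation that longer stays on an arc increase its load, are from [6]. Minimizing over points that satisfy one half of a fixed point equation is the device behind Tarski's theorem. Level-by-level and lexicographic treatments of nonmonotone maps appear in logic programming (see Vennekens et al. [9] and Ésik and Rondogiannis [3]). Ordering the arcs instead of the nodes is standard in deadlock-free routing (see Dally and Seitz [2]). No result of these papers is assumed in our proofs.

In what follows, Sect. 2 states the model and Sect. 3 proves the existence theorem. Section 4 treats the approximation theorem of [6], and Sect. 5 concludes.

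## 2 Traffic assignment with a periodic planning horizon

We keep the notation and the constraint numbers of [6]. Let $T$ be the period, let $\delta=T/n$ for a positive integer $n$, and let $\Delta=\{0,\delta,\ldots,T-\delta\}$. Points in time are always read modulo $T$.

The network $G(N,A)$ is a finite directed graph with a set $C$ of OD pairs. Pair $k$ has origin $o(k)$, destination $d(k)$ and demand $h^k_t\ge 0$ at time $t\in\Delta$. Its demand per period is $H^k=\sum_{t\in\Delta}h^k_t$.

Each arc $a$ has a bound $M_a$ and a nondecreasing function $\phi_a:[0,M_a]\to(0,T)$, which gives the travel time in terms of the number of cars on the arc. (Continuity of $\phi_a$ is assumed in [6] but is not needed here.) Write $\lceil r\rceil_\delta=\delta\lceil r/\delta\rceil$. The discrete travel times of arc $a$ form the set

$$\Gamma_a=\{\lceil\phi_a(w)\rceil_\delta: 0\le w\le M_a\}\subseteq\{\delta,2\delta,\ldots,T\}.$$

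The time-expanded (TE) network has a node $i_t$ for each $i\in N$ and $t\in\Delta$. For each $a=(i,j)\in A$, $t\in\Delta$ and $s\in\Gamma_a$, it has an arc $a(t,s)$ from $i_t$ to $j_{t+s}$. Its incidence matrix $B$ has $+1$ at the tail and $-1$ at the head of each arc. The cars on arc $a$ at time $t$ are those using a TE arc $a(\tau,s)$ with $(\tau,s)$ in

$$\Omega_{a(t)}=\bigl\{(\tau,s)\in\Delta\times\Gamma_a:\ t\in\{\tau+\delta,\tau+2\delta,\ldots,\tau+s\}\bigr\}.$$

The vector $b^k$ equals $h^k_t$ at each node $o(k)_t$ and is zero elsewhere. The variable $y^k$ is the flow of pair $k$. The variable $g^k$ records its arrivals and is zero outside the nodes $d(k)_t$. The binary variable $z_{a(t,s)}$ selects the travel time $s$ for cars entering $a$ at time $t$. Problem DTDTA is

$$\min\ \Phi(Y)^{\top}Y=\sum_{a\in A}\sum_{t\in\Delta}\sum_{s\in\Gamma_a}\phi_a(x_{a(t)})\,Y_{a(t,s)}$$

subject to the following, for all $k\in C$, $a\in A$, $t\in\Delta$ and $s\in\Gamma_a$:

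$$By^k+g^k=b^k,\tag{1}$$

$$\sum_{t\in\Delta}g^k_{d(k)_t}=H^k,\tag{2}$$

$$Y_{a(t,s)}=\sum_{k\in C}y^k_{a(t,s)},\tag{3}$$

$$x_{a(t)}=\sum_{(\tau,s)\in\Omega_{a(t)}}Y_{a(\tau,s)},\tag{4}$$

$$\sum_{s\in\Gamma_a}z_{a(t,s)}=1,\tag{5}$$

$$\sum_{s\in\Gamma_a}(s-\delta)z_{a(t,s)}\le\phi_a(x_{a(t)})\le\sum_{s\in\Gamma_a}s\,z_{a(t,s)},\tag{6}$$

$$Y_{a(t,s)}\le M_a z_{a(t,s)},\tag{7}$$

$$y^k\ge0,\quad g^k\ge0,\quad 0\le x_{a(t)}\le M_a,\quad z_{a(t,s)}\in\{0,1\}.\tag{8}$$

The inequality $x_{a(t)}\le M_a$ is a standing convention in [6]. We list it in (8) because it keeps $x_{a(t)}$ in the domain of $\phi_a$.

## 3 Existence of a feasible solution

Choose a path $p^k$ from $o(k)$ to $d(k)$ for each $k\in C$, and let

$$D_a=\sum_{k:\,a\in p^k}H^k$$

be the demand routed over arc $a$ in one period. Call the paths *feed-forward* if $A$ has a linear order in which the arcs of every path are strictly increasing.

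Paths with an acyclic union are feed-forward: list their arcs in a topological order of the tails, and put the unused arcs last. Also, $D_a=0$ on unused arcs. The theorem below therefore contains Theorem 1 of [6], with an explicit meaning for "sufficiently large".

**Theorem 1** *Assume that the paths $p^k$, $k\in C$, are feed-forward (for instance, that their union is acyclic) and that $M_a\ge D_a$ for all $a\in A$. Then DTDTA has a feasible solution, and it has one in which the left inequality of* (6) *is always strict.*

*Proof* A *timetable* $\sigma$ has an entry $\sigma_a(t)\in\Gamma_a$ for each $a\in A$ and $t\in\Delta$. Given any timetable, let the $h^k_t$ cars of pair $k$ that start at time $t$ follow $p^k$ without waiting, spending time $\sigma_a(\tau)$ on arc $a$ if they enter it at time $\tau$. They trace a path in the TE network from $o(k)_t$ to a copy of $d(k)$. Let $y^k$ be the sum of these path flows over $t$, and let $g^k$ record their arrivals. Then (1) and (2) hold.

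Define $Y$ and $x$ by (3) and (4). Set $z_{a(t,s)}=1$ if $s=\sigma_a(t)$, and $z_{a(t,s)}=0$ otherwise. If $u_{a(\tau)}=Y_{a(\tau,\sigma_a(\tau))}$ denotes the number of cars entering $a$ at time $\tau$, then

$$x_{a(t)}=\sum_{\tau:\ t\in\{\tau+\delta,\ldots,\tau+\sigma_a(\tau)\}}u_{a(\tau)}\ \le\ \sum_{\tau\in\Delta}u_{a(\tau)}=D_a\le M_a.\tag{9}$$

Hence (5), (7) and (8) also hold. It remains to choose $\sigma$ so that (6) holds.

Call a timetable *safe* if the loads $x$ that it produces satisfy

$$\phi_a(x_{a(t)})\le\sigma_a(t),\qquad\forall a\in A,\ t\in\Delta.\tag{10}$$

By (9), an entry equal to $\max\Gamma_a$ satisfies its inequality in (10), whatever the other entries are. In particular, safe timetables exist. List the entries of a timetable arc by arc in the feed-forward order, and by time within each arc. Let $\sigma$ be the lexicographically smallest of the finitely many safe timetables.

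Suppose that $r=\lceil\phi_a(x_{a(t)})\rceil_\delta\in\Gamma_a$ is less than $\sigma_a(t)$ for some $a$ and $t$. Lower $\sigma_a(t)$ to $r$, and set every entry of every later arc $a'$ to $\max\Gamma_{a'}$. The inflows of an arc depend only on the entries of earlier arcs, so we have the following.

- On the arcs before $a$, nothing changes.
- On $a$, the inflows are unchanged and the first sum in (9) can only lose terms, so no load increases. Since $\phi_a$ is nondecreasing, (10) still holds on $a$, at time $t$ by the choice of $r$.
- On the arcs after $a$, (10) holds because all entries are maximal.

The new timetable is safe and lexicographically smaller, a contradiction. Together with (10), this gives $\sigma_a(t)=\lceil\phi_a(x_{a(t)})\rceil_\delta$ for all $a$ and $t$, which is (6) with a strict left inequality. □

The threshold $D_a$ is also the bound on the loads used in [6]. Nothing is lost if the construction there happens to succeed with a smaller $M_a$, because the two proofs produce the same timetable. To see this, extend $\phi_a$ by the constant $\phi_a(M_a)$ beyond $M_a$. This leaves $\Gamma_a$ unchanged and defines $\sigma$ for any bounds. The timetable $\sigma'$ of [6] is safe, and it is obtained on each arc by starting from the free-flow times and repeatedly replacing the entries with $\lceil\phi_a(x_{a(t)})\rceil_\delta$. If $\sigma'\ne\sigma$, the two have the same inflows on the first arc where they differ. By (9) and (10), no iterate on that arc exceeds $\sigma$ in any entry. Thus $\sigma'$ is lexicographically smaller than $\sigma$, which is impossible.

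Theorem 1 allows a node to be both an origin and a destination. It also covers demands split over several feed-forward paths, by treating each path as an OD pair of its own. As in [6], the theorem concerns constraints (1)–(8) and does not assert the optional First-In-First-Out constraints.

The feed-forward condition is strictly weaker than acyclicity. For example, consider a two-way street through nodes 1, 2, 3, 4, with OD pairs $(1,4)$ and $(4,1)$. The union of the two paths contains the cycle $2\to3\to2$, yet the corollary below applies. Its proof uses the up/down routing of Schroeder et al. [7].

**Corollary 1** *Assume that $G(N,A)$ contains a spanning tree whose edges are present as arcs in both directions, and that $M_a\ge\sum_{k\in C}H^k$ on these arcs. Then DTDTA has a feasible solution, wherever the origins and destinations lie.*

*Proof* Root the tree and route every OD pair along it. Each path first moves toward the root and then away from it, where either part may be empty. List the tree arcs pointing toward the root by decreasing depth, then those pointing away from it by increasing depth, and then all other arcs. Every path is increasing in this order, so Theorem 1 applies. □

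## 4 Bounds on the optimal delay

Theorem 2 of [6] compares DTDTA with the two problems whose objectives are

$$q_l^{\top}Y=\sum_{a,t,s}(s-\delta)Y_{a(t,s)}\qquad\text{and}\qquad q_u^{\top}Y=\sum_{a,t,s}s\,Y_{a(t,s)}.$$

It presupposes that the three problems have solutions. It states that, given $\epsilon>0$, both optimal values are within $\epsilon$ of the optimal delay for a suitable $\delta$. The version below uses infima, so it does not require the optima to be attained.

**Theorem 2** *Let $S$ be any nonempty set of feasible solutions of DTDTA with step $\delta$. Let $L$, $V$ and $U$ be the infima over $S$ of $q_l^{\top}Y$, $\Phi(Y)^{\top}Y$ and $q_u^{\top}Y$, respectively. Then*

$$L\le V\le U\le L+K\delta,\qquad\text{where}\quad K=T\sum_{a\in A}\frac{M_a}{\phi_a(0)}.$$

*Proof* Consider a solution in $S$. If $Y_{a(t,s)}>0$, then (5)–(7) give $s-\delta\le\phi_a(x_{a(t)})\le s$, and in particular $s\ge\phi_a(0)$. Each pair $(\tau,s)$ lies in $\Omega_{a(t)}$ for exactly $s/\delta$ values of $t$. Summing (4) over $t$ therefore yields

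$$\phi_a(0)\sum_{t,s}Y_{a(t,s)}\le\sum_{t,s}s\,Y_{a(t,s)}=\delta\sum_{t\in\Delta}x_{a(t)}\le TM_a.$$

Consequently,

$$q_l^{\top}Y\le\Phi(Y)^{\top}Y\le q_u^{\top}Y=q_l^{\top}Y+\delta\sum_{a,t,s}Y_{a(t,s)}\le q_l^{\top}Y+K\delta.$$

Taking infima over $S$ completes the proof. □

The constant $K$ does not depend on $\delta$. Theorem 2 of [6] follows by taking $S$ to be the feasible region used there and choosing $\delta=T/n\le\epsilon/K$.

The comparison of the three objectives is the same as in [6], and only the bound on the total flow differs. The original argument bounds the flow of pair $k$ on each arc by $H^k$. The balance constraints do not guarantee this when $G(N,A)$ has a directed cycle, since $y^k$ may contain a circulation. The counting identity above, a discrete form of Little's formula [4], holds for every feasible solution.

## 5 Conclusion

For feed-forward paths and arc bounds $M_a\ge D_a$, the feasibility of DTDTA follows from one choice, the lexicographically smallest safe timetable. Maximal travel times are safe under every load, so the downstream effect of shortening a travel time never has to be computed. This removes both the single-arc iteration and the node-by-node construction from the original proof. The same argument covers connected networks of two-way streets whose arc bounds are at least the total demand per period.
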